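# Cycles and chaos in the standard EM implementation for mixed effects models

Claude

*Autonomous unpublished manuscript*

**Summary.** The EM algorithm that treats random effects as missing data is valued for its stability. We show that, near a singular random effects covariance matrix, its iterates can have almost arbitrary long-run behaviour. For any smooth flow on a closed manifold we construct a data set, for an identifiable linear mixed effects model, whose likelihood has a ridge of local maxima. From an open set of starting values the iterates move along this ridge as the orbits of an arbitrarily small perturbation of that flow, on a logarithmic clock. They can therefore be chaotic, and three random effects suffice for them to cycle for ever. By contrast, the fully rescaled algorithm of Meng and van Dyk converges whenever its iterates stay in a compact set. The constructed data are exceptional. At the non-degenerate boundary maxima of typical data, the rescaled algorithm converges geometrically, whereas the standard algorithm obeys a power law whose exponent can be arbitrarily small.

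*Keywords:* Boundary estimates; Data augmentation; Limit sets; Random effects models; Rate of convergence; Working parameter

## 1. Introduction

The mixed effects model was among the original applications of the EM algorithm (Dempster *et al.*, 1977; Laird and Ware, 1982). Meng and van Dyk (1998) found that the algorithm can be made hundreds of times faster by standardizing the missing random effects, so that the Choleski factor of their covariance matrix $T$ becomes a set of regression slopes. They regarded both implementations as stable, and suggested in their section 3.4 that the gain comes from removing the boundary of the parameter space. Their theory, like that of later augmentation schemes (e.g. Liu *et al.* (1998) and Tak *et al.* (2020)), compares fractions of missing information. It does not describe what happens when $T$ approaches a singular matrix.

Increasing the likelihood does not by itself force the estimates to converge. Boyles (1983) constructed a *generalized* EM sequence that fails to do so. Wu (1983) and Vaida (2005) gave sufficient conditions for convergence, and Vaida exhibited an EM algorithm that cycles among finitely many points. Noll (preprint) studies convergence of the iterates for definable likelihoods and notes the difficulty caused by the boundary. For variance components, Zhou *et al.* (2019) proved convergence results for related algorithms, and Yu *et al.* (2024) compared rates in a problem with diagonal $T$. The model considered here has an analytic likelihood and a unique closed form M-step, so one might expect its boundary to affect only the speed.

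Our main result is that the boundary can affect the whole long-run behaviour. The motions that the standard algorithm can perform in the limit are dense among all smooth flows on any closed manifold. We know of no earlier result of this kind for an EM algorithm. The augmentation of Meng and van Dyk removes all such behaviour, so the choice of missing data can decide whether the estimates converge at all.

The mechanism is as follows. An eigenvalue of $T$ that tends to 0 does so like $1/t$, and it acts as the step size with which the range of $T$ turns. The range therefore moves on the clock $\log t$. Its direction of motion depends on the rest of $T$, which adjusts much faster, and this feedback need not be of gradient type.

Two general techniques are borrowed. Tracking a recursion with decreasing steps by an exact orbit comes from stochastic approximation (Benaïm, 1999). Realizing a dense set of flows on attracting invariant manifolds follows work on Lotka–Volterra systems (Kozlov and Vakulenko, 2013) and on the Euler equations (Torres de Lizaur, 2022).

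Section 2 puts the two algorithms in a convenient form. Section 3 states the results, Section 4 proves them and Section 5 records their limits.

## 2. Standard and alternative implementations

### 2.1. The two iterations

The model is

$$y_i=X_i^{\rm T}\beta+Z_i^{\rm T}b_i+\epsilon_i,\qquad b_i\sim N_q(0,T),\quad \epsilon_i\sim N_{n_i}(0,sI),\tag{2.1}$$

for $i=1,\dots,m$, with all $b_i$ and $\epsilon_i$ independent, $\beta\in\mathbf R^p$ and $n=\sum n_i$. Throughout, $\sum X_iX_i^{\rm T}$ and $\sum Z_iZ_i^{\rm T}$ are positive definite. The variance parameter $\zeta=(s,T)$ ranges over $\Theta=\{s>0,\ T\succeq0\}$.

As in Meng and van Dyk (1998), $\beta$ is set to its generalized least squares value before each E-step. Both algorithms are then iterations on $\zeta$. Let $\ell(\zeta)$ be the log-likelihood maximized over $\beta$, and put

$$D=-2\ell,\qquad f=D/m.$$

These functions are analytic on a neighbourhood of $\Theta$. A prime denotes the next iterate, a variable as a subscript denotes a gradient, and $|\cdot|$ is the Euclidean or Frobenius norm. We write $\asymp$ when a ratio is bounded above and below by positive constants.

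The *standard algorithm* treats the $b_i$ as missing. Up to a constant, its expected augmented log-likelihood $Q$ satisfies

$$-\frac2mQ(\tilde s,\tilde T\mid\zeta)=\frac nm\Big(\log\tilde s+\frac{s'}{\tilde s}\Big)+\log\det\tilde T+{\rm tr}(\tilde T^{-1}T').\tag{2.2}$$

Since $Q$ and $\ell$ have the same gradient at the current point,

$$s'=s-(m/n)s^2f_s,\qquad T'=T-Tf_TT.\tag{2.3}$$

If $T\succ0$ then $T'\succ0$.

The *alternative algorithm* is that of Meng and van Dyk with working parameter $(1,\dots,1)$. It writes $T=LL^{\rm T}$, with $L$ lower triangular and unrestricted in sign, and $b_i=Lc_i$, with the $c_i\sim N_q(0,I)$ missing. Let

$${\rm SS}(\tilde L)=\sum_iE\big(|y_i-X_i^{\rm T}\beta-Z_i^{\rm T}\tilde Lc_i|^2\ \big|\ y,s,L\big).$$

Then $s'={\rm SS}(L)/n$, and $L'$ minimizes SS. Write $2\mathcal B$ for the Hessian of this quadratic. It is continuous in $(s,L)$. It is positive definite even for singular $L$, because ${\rm var}(c_i\mid y)=(I+L^{\rm T}Z_iZ_i^{\rm T}L/s)^{-1}\succ0$. Thus $s'$ is as in (2.3), and

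$$L'=L-\frac{ms}2\mathcal B^{-1}f_L,\qquad f-f'\ge\frac nm\Big(\frac{s'}s-1-\log\frac{s'}s\Big)+\frac{\mathcal B[L'-L,L'-L]}{ms'}.\tag{2.4}$$

The inequality says that the gain in $\ell$ is at least the gain in $Q$.

### 2.2. Co-ordinates near a singular matrix

When the leading $r\times r$ block $A$ of $T$ is positive definite, write

$$T=\begin{pmatrix}A&AU\\U^{\rm T}A&S+U^{\rm T}AU\end{pmatrix},\qquad w=(s,A).$$

The constraint $T\succeq0$ becomes $S\succeq0$. Let $J$ be the positive definite operator $(a,B)\mapsto((m/n)s^2a,\ ABA)$.

**Lemma 1.**

(a) In the co-ordinates $(w,U,S)$, the standard algorithm is

$$w'=w-Jf_w,\quad U'=U-\tfrac12A'^{-1}f_US,\quad S'=S-S\big(f_S+\tfrac14f_U^{\rm T}A'^{-1}f_U\big)S.\tag{2.5}$$

(b) If $f_w=0$ at $(w,0,0)$, then $f_{ww}\preceq J^{-1}$ there.

*Proof.* We have $T=\Omega^{\rm T}{\rm diag}(A,S)\Omega$ with $\Omega=\left(\begin{smallmatrix}I&U\\0&I\end{smallmatrix}\right)$. By the chain rule, the blocks of $\Omega f_T\Omega^{\rm T}$ are $f_A$, $\frac12A^{-1}f_U$ and $f_S$. Hence (2.3) gives

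$$\Omega^{-\rm T}T'\Omega^{-1}=\begin{pmatrix}A-Af_AA&-\frac12f_US\\-\frac12Sf_U^{\rm T}&S-Sf_SS\end{pmatrix}.$$

Factorizing this matrix in the same way proves (a).

Setting $U=0$ and $S=0$ gives a model with $r$ random effects. In that model $f$ is majorized by (2.2) plus a constant, with equality at the current point. At a fixed point the Hessian of (2.2) is $J^{-1}$, which proves (b). ∎

By (b), if $f_{ww}\succ0$ then $I-Jf_{ww}$ is a strict contraction in the norm defined by $J^{-1}$.

## 3. Behaviour at the boundary

### 3.1. Prescribed dynamics for the standard algorithm

Call a data set *well posed* if the only fixed effect is an intercept, the parameters are identifiable and the sets $\{\ell\ge c\}\subset\Theta$ are compact.

**Theorem 1.** Let $Y$ be a smooth vector field on a compact smooth manifold $\mathcal M$ without boundary, and let $\delta>0$. There exist

- a well-posed data set for model (2.1), for some $q$,
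- a vector field $\tilde Y$ within $\delta$ of $Y$ in the $C^1$-norm, with flow $\Phi$,
- an embedding $\iota:\mathcal M\to\Theta$, and
- a non-empty open set $\mathcal O$ of starting values with $T\succ0$,

with the following properties.

(a) Every point of $\iota(\mathcal M)$ is a local maximizer of $\ell$, and all have the same likelihood.

(b) For each starting value in $\mathcal O$ there are a point $\chi\in\mathcal M$ and times $\tau_t$, with $\tau_0=0$ and $\tau_{t+1}-\tau_t\asymp1/t$, such that the standard algorithm satisfies

$$\zeta_t-\iota(\Phi_{\tau_t}\chi)\to0.$$

(c) Every $\chi\in\mathcal M$ arises in this way.

Since $\tau_t\to\infty$ with vanishing increments, the sets of limit points of these EM sequences are exactly the images of the forward limit sets of $\tilde Y$.

Theorem 1 is deduced from a version in which $q$ is explicit. For a unit vector $x$, put $\Pi_x=I-xx^{\rm T}$.

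**Theorem 2.** Let $r\ge2$, let $P:\mathbf R^r\to\mathbf R^r$ be a homogeneous cubic polynomial map and let $\delta>0$. There exist a well-posed data set with $q=r+1$, constants $s^*>0$ and $\lambda_+>50\lambda_->0$, and a smooth vector field $F$ on the unit sphere, within $\delta$ of $\Pi_xP(x)$ in the $C^2$-norm, with the following properties.

(a) The points

$$\zeta(x)=\big(s^*,\ {\rm diag}\{A(x),0\}\big),\qquad A(x)=\lambda_+I-(\lambda_+-\lambda_-)xx^{\rm T},\qquad|x|=1,$$

are local maximizers of $\ell$ with a common value.

(b) There is a continuous map $\zeta_0\mapsto\chi$, from an open set of starting values with $T\succ0$ onto the sphere, such that the standard algorithm satisfies $\zeta_t-\zeta(\Phi_{\tau_t}\chi)\to0$. Here $\Phi$ is the flow of $F$, $\tau_0=0$ and $\tau_{t+1}-\tau_t\asymp1/t$.

**Corollary 1.**

(a) There is a well-posed data set with $q=3$ for which, from an open set of starting values, the limit points of the standard algorithm fill a circle. The estimated correlation of the first two random effects exceeds $0.96$ infinitely often and falls below $-0.96$ infinitely often.

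(b) There is a well-posed data set for which the limiting motion is a transitive Anosov flow. According to the starting value, the limit set can be any one of infinitely many disjoint closed curves, or an entire three-dimensional manifold.

*Proof.* For (a), take $r=2$, $P(x)=|x|^2(-x_2,x_1)^{\rm T}$ and $\delta<1$. Then $F$ has no zero, so each orbit runs round the circle. At $x=(1,\pm1)^{\rm T}/\surd2$ the correlation is $\mp(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$, whose modulus exceeds $49/51$.

For (b), let $Y$ be the suspension of a hyperbolic automorphism of the 2-torus. It has a dense forward orbit and infinitely many periodic orbits. Every $C^1$-close flow is Anosov and orbit equivalent to it (Katok and Hasselblatt, 1995). ∎

### 3.2. Convergence of the alternative algorithm

Let $\zeta^*=(s^*,T^*)$ be a local maximizer with ${\rm rank}(T^*)=r$. Rotate the random effects so that $T^*={\rm diag}(A^*,0)$. Call $\zeta^*$ *regular* if, at $\zeta^*$, both $\Gamma=f_S$ and the Hessian of $f$ in $(w,U)$ are positive definite. Empty blocks are omitted.

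**Theorem 3.** Every sequence of the alternative algorithm that stays in a compact subset of $\Theta$ converges. If its limit is a regular maximizer, the convergence is geometric, whatever the rank of $T^*$ and the order of the random effects.

In particular, on the data of Theorems 1 and 2 the alternative algorithm converges from every starting value. The first assertion is a direct application of Łojasiewicz's method, which is available because $\mathcal B$ stays bounded and positive definite at the boundary.

### 3.3. Typical data

A regular maximizer is isolated, so the next result shows that ridges are exceptional.

**Proposition 1.** Let $\bar p=p+1+q(q+1)/2$. If at least $2\bar p$ groups have ${\rm rank}(Z_i)=q<n_i$, then for Lebesgue almost every response vector all local maximizers are regular.

At a regular maximizer with $r<q$, define

$$\mathcal H=f_{UU}-f_{Uw}f_{ww}^{-1}f_{wU},\qquad \mathcal KU=\tfrac12A^{*-1}\mathcal H(U)\Gamma^{-1}.$$

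The operator $\mathcal K$ is self-adjoint and positive for the inner product $\langle U,V\rangle={\rm tr}(U^{\rm T}A^*V\Gamma)$. Let $\kappa$ be its smallest eigenvalue, with $\kappa=\infty$ if $r=0$.

**Theorem 4.** Let a sequence of the standard algorithm with $T_0\succ0$ converge to a regular maximizer $\zeta^*$ of rank $r<q$.

(a) If $\kappa>\frac12$, then

$$\ell(\zeta^*)-\ell(\zeta_t)\sim\frac{m(q-r)}{2t},\qquad \ell(\zeta_{t+1})-\ell(\zeta_t)\sim\frac{m(q-r)}{2t^2}.$$

(b) If $\kappa<\frac12$, then $t^{2\kappa}\{\ell(\zeta^*)-\ell(\zeta_t)\}$ has a finite limit. From a non-empty open set of starting values, the sequence converges to $\zeta^*$ and this limit is positive.

(c) For every $\eta>0$ there are a design with $q=2$ and a non-empty open set of responses, each of which has a regular maximizer with $\kappa<\eta$.

The $1/t$ decay of a single vanishing variance is immediate from (2.3) and is not new. The threshold $\frac12$ is of the kind familiar for step sizes of order $1/t$ (Chung, 1954).

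The constant in (a) involves the data only through $m$ and $q-r$. With $m=100$ and the tolerance $10^{-7}$ on likelihood increments used by Meng and van Dyk (1998), the leading term predicts about 22 000 iterations when $q-r=1$.

## 4. Theoretical derivations

Sections 4.1–4.3 prove Theorem 2, and Section 4.4 deduces Theorem 1. The remaining results are proved in Sections 4.5–4.7.

### 4.1. A likelihood with a ridge

Let

$$\phi(s,\lambda)=\sum_{l=1}^3\Big\{\log(a_ls+\lambda)+\frac{v_l}{a_ls+\lambda}\Big\},\qquad(a_l,v_l)=(1,0),\ (10,100),\ (10^4,2\times10^5).$$

The derivative $\phi_\lambda(1,\lambda)=\sum_l(\lambda+a_l-v_l)/(\lambda+a_l)^2$ has signs $+,-,+,-,+$ at $\lambda=0,10,200,10^4,10^6$. Over the denominator $(\lambda+1)(\lambda+10)^2(\lambda+10^4)^2$ its numerator has degree 4, so its zeros are simple. Thus $\phi(1,\cdot)$ has positive slope at 0 and has non-degenerate local minima in $(10,200)$ and in $(10^4,10^6)$.

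Let $q=r+1$ and let $e_j$ denote co-ordinate vectors. The data consist of three types of group.

*Type 0.* For each $l\le3$, $j\le q$ and choice of sign, take a group with $Z_i=a_l^{-1/2}I_q$ and $y_i=\pm(qv_l/a_l)^{1/2}e_j$. Add $2M$ single observations with $Z_i=0$, half equal to $1$ and half to $-1$. Take $N$ copies of this collection.

*Type 1.* Take $K$ single observations with $Z_i=e_q$ and $y_i=0$.

*Type 2.* For each $k\in\{-1,0,1\}^r$, $j\le r$ and choice of sign, take a group with $Z_i^{\rm T}=(I_r,k)$ and $y_i=\pm r^{1/2}C_k^{1/2}e_j$. The positive definite matrices $C_k$ will satisfy

$$C_{-k}=C_k,\qquad\sum_kC_k\propto I.\tag{4.1}$$

The choices are made in the order $M$, $(C_k)$, $K$, $N$.

Non-zero responses occur in opposite pairs with the same design, so the estimated intercept is always 0. The type 0 groups make the parameters identifiable. Up to a constant,

$$D\ge n\log s+2MN/s+\sum_i\log\det(I+Z_i^{\rm T}TZ_i/s),$$

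so the data set is well posed. Again up to a constant, $D=ND_0+KD_1+D_2$, where

$$D_0=2M(\log s+1/s)+2q\sum_{j=1}^q\phi\{s,\lambda_j(T)\},\qquad D_1=\log(s+T_{qq}),$$

$$D_2=2r\sum_k\{\log\det V_k+{\rm tr}(C_kV_k^{-1})\}.$$

Here the $\lambda_j(T)$ are the eigenvalues of $T$. In the co-ordinates of Section 2.2, $U$ is now a vector, $S$ is a scalar and

$$V_k=sI+A+AUk^{\rm T}+kU^{\rm T}A+(S+U^{\rm T}AU)kk^{\rm T}.$$

By (4.1), each $D_j$ is even in $U$. On the *face* $\{U=0,S=0\}$, each depends only on $s$ and the eigenvalues of $A$.

Consider $D_0$ on the face as a function of $(s,\lambda_1,\dots,\lambda_r)$. Divide its stationarity equation for $s$ by $2M$ and apply the implicit function theorem at $1/M=0$, where the Jacobian is triangular and non-singular. For large $M$ this gives a non-degenerate local minimum $(s^\circ,\lambda_-^\circ,\lambda_+^\circ,\dots,\lambda_+^\circ)$, with $\lambda_+^\circ>50\lambda_-^\circ>0$ and $\phi_\lambda(s^\circ,0)>0$. The last $r-1$ entries are equal by symmetry and local uniqueness. Fix such an $M$.

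For fixed $(C_k)$ and $K$, $D/N\to D_0$ with all derivatives as $N\to\infty$. So for large $N$ the restriction of $D$ to the face has a non-degenerate local minimum $(s^*,\lambda_-,\lambda_+,\dots,\lambda_+)$ in the same variables, and it tends to the previous one. This defines the *ridge* $\{\zeta(x)\}$. Uniformly on the ridge,

$$D_S/N\to2q\,\phi_\lambda(s^\circ,0)>0.\tag{4.2}$$

### 4.2. Encoding the vector field in the data

Write

$$D(w,U,0)=D(w,0,0)+U^{\rm T}H(w)U+O(|U|^4),\qquad H=NH_0+KH_1+H_2.$$

Clearly $H_1=A/s$. When $S=0$ the non-zero eigenvalues of $T$ are those of $A+A^{1/2}UU^{\rm T}A^{1/2}$, so $H_0=A^{1/2}(D_0)_AA^{1/2}$. On the ridge, stationarity gives $N(D_0)_A=-(D_2)_A$. At $\zeta(x)$ we therefore have

$$H(x)=\mu A(x)+G(x),\qquad\mu=K/s^*,\qquad G=H_2-A^{1/2}(D_2)_AA^{1/2}.\tag{4.3}$$

The smooth function $G$ depends on $K$ and $N$ only through $(s^*,\lambda_-,\lambda_+)$. As $N\to\infty$ it converges, with all derivatives, to the function $G^\circ$ computed at $(s^\circ,\lambda_-^\circ,\lambda_+^\circ)$.

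**Lemma 2.** There are positive definite $C_k$ satisfying (4.1) such that $\Pi_xG^\circ(x)x=-\lambda_+^\circ\Pi_xP(x)$ for all unit vectors $x$.

*Proof.* Drop the superscript $\circ$. Put

$$W=\{sI+A(x)\}^{-1}=\omega_+I+\Delta xx^{\rm T},\qquad\omega_\pm=(s+\lambda_\pm)^{-1},\qquad\Delta=\omega_--\omega_+>0,$$

and let $v=AU$. At $S=0$, the part of $\log\det V_k+{\rm tr}(C_kV_k^{-1})$ that is quadratic in $U$ equals

$$(U^{\rm T}AU-v^{\rm T}Wv)\,k^{\rm T}(W-WC_kW)k+(Wv)^{\rm T}\big\{-kk^{\rm T}+kk^{\rm T}WC_k+C_kWkk^{\rm T}+(k^{\rm T}Wk)C_k\big\}Wv.$$

A matrix that has $x$ as an eigenvector contributes nothing to $\Pi_xGx$. This disposes of the first product above and of the last term of $G$ in (4.3). It also disposes of $-kk^{\rm T}$, because $\sum_kkk^{\rm T}\propto I$. Hence

$$\Pi_xG(x)x=2r\lambda_-\lambda_+\omega_-\omega_+\sum_k\Psi(kk^{\rm T},C_k),\tag{4.4}$$

where, for symmetric $B$ and $C$,

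$$\begin{aligned}\Psi(B,C)&=\Pi_x\{BWC+CWB+{\rm tr}(BW)C\}x\\&=\Delta\,\Pi_x\{(x^{\rm T}Cx)Bx+2(x^{\rm T}Bx)Cx\}+\omega_+\Pi_x\{BC+CB+{\rm tr}(B)C\}x.\end{aligned}$$

Let $\mathcal V$ be the linear span of the vector fields $\Psi(B,C)$. Since $\Psi(I,C)=(2\omega_-+r\omega_+)\Pi_xCx$, it contains $\Pi_xCx$ for every symmetric $C$. It therefore contains the last term in the display, and so also the first. Exchanging $B$ and $C$ and solving the resulting pair of equations shows that $\Pi_x(x^{\rm T}Bx)Cx\in\mathcal V$.

In particular $\Pi_x\,x_ax_b(x_ce_d+x_de_c)\in\mathcal V$ for all indices $a,b,c,d$. The identity

$$2x_bx_ce_d=x_b(x_ce_d+x_de_c)+x_c(x_be_d+x_de_b)-x_d(x_be_c+x_ce_b)$$

then gives $\Pi_x\,x_ax_bx_ce_d\in\mathcal V$. Thus $\Pi_xP\in\mathcal V$.

The matrices $kk^{\rm T}$ span the symmetric matrices, and $\Psi$ is bilinear. We can therefore choose symmetric $C_k=C_{-k}$, for $k\ne0$, so that (4.4) has the required value. Choose $C_0$ so that $\sum C_k=0$, and then add a large multiple of $I$ to every $C_k$. Neither step changes (4.4), because $\Psi(0,C)=0$ and $\Psi(I,I)=0$. ∎

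Fix these $C_k$. For unit vectors $x$ and $u$, put

$$h(x,u)=u^{\rm T}H(x)u=\mu\{\lambda_+-(\lambda_+-\lambda_-)(u^{\rm T}x)^2\}+u^{\rm T}G(x)u.$$

Let $K\to\infty$, with $N$ growing fast enough that $(s^*,\lambda_\pm)\to(s^\circ,\lambda_\pm^\circ)$. Then $h/\mu$ converges smoothly to a function with a non-degenerate minimum in $x$ at $x=u$. By the implicit function theorem and compactness, $h(\cdot,u)$ has a non-degenerate local minimizer $\xi(u)$, where $\xi$ is smooth and tends to the identity in $C^3$. In particular $\xi$ is eventually a diffeomorphism.

Define a scalar $\nu(u)$ and a tangent field $\tilde F(u)$ by

$$A(\xi(u))^{-1}H(\xi(u))u=\nu(u)u-\tilde F(u).\tag{4.5}$$

By (4.3), $\nu=\mu+O(1)$ and $\tilde F(u)=-\Pi_uA(\xi(u))^{-1}G(\xi(u))u$. By Lemma 2, $\tilde F\to\Pi_uP(u)$ in $C^2$. Let $F$ be the image of $\tilde F$ under $\xi$, and let $\Lambda$ be the supremum norm of the covariant derivative of $\tilde F$, which stays bounded.

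Using (4.2), fix $K$ and then $N$ so large that $F$ is within $\delta$ of $\Pi_xP$, that $\lambda_+>50\lambda_-$ and $\xi(u)^{\rm T}u>\frac12$, and that

$$H\succ0\ \text{ and }\ D_S>6\mu\ \text{ on the ridge},\qquad\tfrac34\mu<\nu<\tfrac54\mu,\qquad\mu>4\Lambda.\tag{4.6}$$

Near the ridge we now have $D(w,U,S)\ge D(w,0,0)+c(|U|^2+S)$ for some $c>0$. This proves Theorem 2(a).

### 4.3. The iteration near the ridge

The data are now fixed, and constants may depend on them. Put $\rho=|U|$, $u=U/\rho$ and $\gamma=S/m$. Let $x$ be the unit eigenvector for the smallest eigenvalue of $A$, signed so that $x^{\rm T}u>0$. Let $d$ be the distance from $(s,\lambda_1(A),\dots,\lambda_r(A))$ to $(s^*,\lambda_-,\lambda_+,\dots,\lambda_+)$, with the eigenvalues in increasing order. This distance is measured in the weighted Euclidean norm defined by $J^{-1}$ at the latter point.

**Lemma 3.** For sufficiently small $\bar\rho$, the open set

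$$\mathcal O=\{0<\rho<\bar\rho,\quad0<S<\rho^4,\quad d<\rho^{3/2},\quad|x-\xi(u)|<\rho\}$$

is mapped into itself by the standard algorithm. Uniformly on $\mathcal O$,

$$\begin{aligned}u'&=u+\gamma\{\tilde F(u)+O(\rho)\},\\ \rho'&=\rho\,[1-\gamma\{\nu(u)+O(\rho)\}],\\ \gamma'&=\gamma\,[1-\gamma\{D_S(\zeta(x))+O(\rho)\}].\end{aligned}\tag{4.7}$$

*Proof.* *The updates of $U$ and $S$.* On $\mathcal O$, both $A$ and $A'$ equal $A(x)+O(\rho^{3/2})$, and $f_U=(2\rho/m)\{H(x)u+O(\rho^{3/2})\}$. By (2.5) and (4.5),

$$U'=U+\gamma\rho\{\tilde F(u)-\nu(u)u+O(\rho)\}.$$

This and the last equation of (2.5) give (4.7). Hence $\rho'<\rho$, $\rho'=\rho-O(\rho^5)$ and $S'>0$. Since $4\nu<5\mu$ and $D_S>6\mu$, the ratio $S/\rho^4$ decreases.

*The distance from the ridge.* Because $f$ is even in $U$,

$$w'=w-Jf_w(w,0,0)+O(\rho^2).$$

The map $w\mapsto w-Jf_w(w,0,0)$ keeps the eigenvectors of $A$, since on the face $f$ depends on $A$ only through its eigenvalues. On $(s,\lambda_1,\dots,\lambda_r)$ it is a strict contraction near the minimum, by Lemma 1(b) restricted to diagonal $A$. Reordering the last $r-1$ eigenvalues does not change $d$, and ordered eigenvalues are Lipschitz functions of a symmetric matrix. So, for some $\vartheta<1$,

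$$d'\le\vartheta d+O(\rho^2)<\rho'^{3/2}.$$

*The eigenvector.* Write $A'=A''-AEA$, where $A''=A-Af_A(w,0,0)A$. Then $A''=A(x)+O(\rho^{3/2})$, and $x$ is an exact eigenvector of $A''$. Also

$$E=\frac{\rho^2}m\,\partial_A\{u^{\rm T}H(w)u\}\Big|_{w=(s^*,A(x))}+O(\rho^{7/2}).$$

First-order perturbation of a simple eigenvector gives

$$x'=x+\frac{\lambda_-\lambda_+}{\lambda_+-\lambda_-}\Pi_xEx+O(\rho^{7/2}).$$

Moving $x$ in a tangent direction $v$ changes $A(x)$ at the rate $-(\lambda_+-\lambda_-)(vx^{\rm T}+xv^{\rm T})$. The gradient of $h$ on the sphere is therefore $h_x=-2(\lambda_+-\lambda_-)\Pi_x\,\partial_A(u^{\rm T}Hu)\,x$. Consequently

$$x'=x-c\rho^2h_x(x,u)+O(\rho^{7/2}),\qquad c=\frac{\lambda_-\lambda_+}{2m(\lambda_+-\lambda_-)^2}.$$

This is a short gradient step near the non-degenerate minimizer $\xi(u)$. Moreover $\xi(u')-\xi(u)=O(\rho^4)$. So, for some $c_1>0$,

$$|x'-\xi(u')|\le(1-c_1\rho^2)\rho+O(\rho^{7/2})<\rho'.\qquad∎$$

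Take a starting value in $\mathcal O$ and put $\tau_t=\gamma_0+\dots+\gamma_{t-1}$. By (4.7), the increments of $1/\gamma_t$ lie between two positive constants, so $\gamma_t\asymp1/t$. Also $\rho_t\le\bar\rho\exp(-\mu\tau_t/2)$.

Let $\tilde\Phi$ be the flow of $\tilde F$. For geodesic distance, $\tilde\Phi_\tau$ has Lipschitz constant at most $\exp(\Lambda|\tau|)$. By (4.7), $u_{t+1}$ is within $O(\gamma_t\rho_t)$ of $\tilde\Phi_{\gamma_t}u_t$. The points $\bar u_t=\tilde\Phi_{-\tau_t}u_t$ therefore satisfy

$${\rm dist}(\bar u_{t+1},\bar u_t)\le C\bar\rho\,\gamma_t\exp\{(\Lambda-\mu/2)\tau_t\}.$$

They converge to a point $\bar u$, locally uniformly in the starting value, so $\bar u$ is a continuous function on $\mathcal O$. Summing the tail and applying $\tilde\Phi_{\tau_t}$ gives

$${\rm dist}(u_t,\tilde\Phi_{\tau_t}\bar u)\le C'\bar\rho\exp\{(2\Lambda-\mu/2)\tau_t\}.\tag{4.8}$$

The right-hand side tends to 0 by (4.6). On $\mathcal O$ we have $\zeta_t-\zeta(\xi(u_t))=O(\rho_t)$. The limit relation in Theorem 2(b) thus holds with $\chi=\xi(\bar u)$.

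It remains to show that every $\chi$ occurs. Put $\rho=\bar\rho/2$. For each unit vector $u$, consider the starting value

$$s=s^*,\qquad A=A(\xi(u)),\qquad U=\rho u,\qquad S=\rho^4/2.$$

By (4.8) at $t=0$, the continuous map $u\mapsto\bar u$ moves each point by at most $C'\bar\rho$. For small $\bar\rho$ it is homotopic to the identity of the sphere, and hence is onto. This proves Theorem 2. ∎

### 4.4. From cubic fields to arbitrary flows

Call a compact invariant $C^2$-submanifold without boundary *strongly attracting* if there are constants $C$ and $a>2b\ge0$ such that, for all $\tau\ge0$,

- the linearized time-$\tau$ flow has norm at most $Ce^{-a\tau}$ on the normal bundle, and
- it and its inverse have norm at most $Ce^{b\tau}$ on the tangent bundle.

We use the persistence theorem for such manifolds (Fenichel (1971) and Hirsch *et al.* (1977), theorem 4.1). Every sufficiently $C^2$-close vector field has a strongly attracting invariant manifold, given by an embedding that is $C^2$-close to the original one. Each orbit starting near this manifold is asymptotic to an orbit on it. The field induced on the manifold is consequently $C^1$-close to the original field.

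*Step 1: a polynomial field.* Embed $\mathcal M$ in the cube $\{\max|z_j|<\frac12\}$ of some Euclidean space, and let $\pi$ be the nearest-point projection onto it. For large $a$, $\mathcal M$ is strongly attracting for the field $Y(\pi z)-a(z-\pi z)$. Approximate this field in $C^2$ near $\mathcal M$ by a polynomial field $g$. Then $g$ has a strongly attracting manifold $\mathcal M_1$ in the cube, carrying a field as close to $Y$ as we please.

*Step 2: a quadratic field.* We use the classical device of adding monomials as variables (e.g. Kerner (1981)), with a restoring term. Introduce $z_\alpha$ for each multi-index with $1\le|\alpha|\le\deg g$, and put $z_0=1$. Let $\hat g_j$ be the affine function obtained from $g_j$ by replacing each monomial by its variable. For each $\alpha$ choose $i=i(\alpha)$ with $\alpha_i>0$, and set

$$\dot z_\alpha=\sum_j\alpha_jz_{\alpha-e_j}\hat g_j(z)-a_1(z_\alpha-z_{e_i}z_{\alpha-e_i}).\tag{4.9}$$

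The deviations $\Delta_\alpha=z_\alpha-\prod_jz_{e_j}^{\alpha_j}$ vanish identically for $|\alpha|\le1$. The others satisfy

$$\dot\Delta_\alpha=-a_1(\Delta_\alpha-z_{e_i}\Delta_{\alpha-e_i})+O(|\Delta|),$$

with a remainder that does not involve $a_1$. So the graph $\{\Delta=0\}$ is invariant and carries the flow of $g$. Over the cube, $\max|\Delta_\alpha|$ decays at a rate of at least $a_1/2-O(1)$. The linearized flow is block triangular, so for large $a_1$ the lift of $\mathcal M_1$ to the graph is strongly attracting for (4.9).

*Step 3: a field on the sphere.* Write (4.9) as $\dot z=\bar g(z)$ on $\mathbf R^{r-1}$. On the hemisphere $\{x=(x_1,\bar x):x_1>0\}$ use the chart $z=\bar x/(\eta x_1)$. Since $\bar g$ is quadratic,

$$P(x)=\big(0,\ \eta x_1^3\,\bar g\{\bar x/(\eta x_1)\}\big)$$

is a homogeneous cubic polynomial map. In the chart, $\Pi_xP$ is the field $\bar g(z)/(1+\eta^2|z|^2)$.

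Take $\eta$ small, and then apply Theorem 2 with a small tolerance. The resulting field $F$ is $C^2$-close to $\bar g$ near the lift of $\mathcal M_1$. It therefore has a strongly attracting copy of $\mathcal M$ in the hemisphere, carrying a field $\tilde Y$ within $\delta$ of $Y$.

The map $x\mapsto\zeta(x)$ embeds the hemisphere in $\Theta$, and this defines $\iota$. Retain those starting values whose point $\chi$ lies in an open neighbourhood of the copy in which all orbits are asymptotic to orbits on the copy. They form an open set because $\zeta_0\mapsto\chi$ is continuous. Every point of the copy occurs because this map is onto. Theorem 1 follows. ∎

### 4.5. Proof of Theorem 3

Use the co-ordinates $\theta=(\log s,L)$, in which $f$ is analytic on a Euclidean space. On compact sets, (2.3) and (2.4) give

$$|\theta'-\theta|\asymp|f_\theta|,\qquad f-f'\ge c|\theta'-\theta|^2.\tag{4.10}$$

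Absil *et al.* (2005), theorem 3.2, show that a bounded sequence converges if $f$ is analytic, $f-f'\ge c|f_\theta||\theta'-\theta|$, and $f'=f$ implies $\theta'=\theta$. These conditions follow from (4.10).

Now let the limit be regular, with value $f^*$. Let $\mathcal R$ be the range of $T^*$ and let $\Pi$ be the orthogonal projection onto its kernel. Regularity gives $f-f^*\ge c(|w-w^*|^2+|U|^2+{\rm tr}\,S)$ nearby. Hence

$$f-f^*\ge c'\varepsilon^2,\qquad\varepsilon=|s-s^*|+|LL^{\rm T}-T^*|+|\Pi L|.$$

We claim that $\theta$ is within $O(\varepsilon)$ of the compact set $\mathcal S=\{(\log s^*,L):LL^{\rm T}=T^*\}$. By linearity there is a lower triangular $L_0$ with $\Pi L_0=0$ and $|L-L_0|=O(\varepsilon)$. Its $j$th column lies in $\mathcal R\cap{\rm span}(e_j,\dots,e_q)$. Choose a basis of $\mathcal R$ in which each of these nested subspaces is spanned by a final segment.

In that basis $L_0L_0^{\rm T}$ and $T^*$ are positive definite, and their lower Choleski factors $R_0$ and $R_*$ differ by $O(\varepsilon)$. The map $R_*R_0^{-1}$ preserves the nested subspaces. So $R_*R_0^{-1}L_0$ represents a lower triangular square root of $T^*$ within $O(\varepsilon)$ of $L$, which proves the claim.

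Let $v$ be the displacement of $\theta$ from a nearest point of $\mathcal S$, so that $f-f^*\ge c|v|^2$. The gradient vanishes on $\mathcal S$, and Taylor's formula gives

$$v^{\rm T}f_\theta=2(f-f^*)+O(|v|^3)\ge f-f^*.$$

Thus $|f_\theta|^2\ge c(f-f^*)$. (This passage from quadratic growth to a gradient inequality is standard; see Rebjock and Boumal (2023).) By (4.10), both $f-f^*$ and the step lengths decay geometrically. ∎

### 4.6. Proof of Proposition 1

Stack the data, so that $y\sim N(X^{\rm T}\beta,V)$. Let $\theta=(\beta,s,T)$ range over the open subset of $\mathbf R^{\bar p}$ on which $s>0$ and $V\succ0$. Write $l$ for the log-likelihood, and put $\eta=V^{-1}(y-X^{\rm T}\beta)$.

The $y$-gradient of the derivative of $l$ in a direction $\dot\theta$ is $V^{-1}(\dot V\eta+X^{\rm T}\dot\beta)$. Suppose that it vanishes for a unit vector $\dot\theta$. Then $(\dot s,\dot T)\ne0$, so every group with ${\rm rank}(Z_i)=q<n_i$ contributes a non-zero block to $\dot V$. Hence $\dot V$ has rank at least $2\bar p$.

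Such triples $(\theta,\dot\theta,\eta)$ form a semialgebraic set of dimension at most $\bar p+(\bar p-1)+(n-2\bar p)<n$. The corresponding $y$ therefore lie in a closed null set. Off that set, $(\theta,y)\mapsto(\theta,l_\theta)$ is a submersion.

For each $r$, consider the conormal bundle of the manifold $\{T\succeq0,\ {\rm rank}(T)=r\}$. It has dimension $\bar p$, and its covectors are $(0,0,\Xi)$ with $\Xi T=0$. The part on which ${\rm rank}(\Xi)<q-r$ is a finite union of manifolds of smaller dimension.

By parametric transversality, for almost every $y$ the graph of $l_\theta$ misses these smaller manifolds and meets each conormal bundle transversally. At a local maximizer, the first property makes $\Gamma$ non-singular, and the second makes the Hessian on the rank $r$ manifold non-singular. Both matrices are semidefinite there, and hence definite. Maximizing over $\beta$ preserves this. ∎

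### 4.7. Proof of Theorem 4

The standard algorithm commutes with rotations of the random effects, so we may take $T^*={\rm diag}(A^*,0)$. Let $\bar w(U,S)$ be the solution of $f_w=0$ near $w^*$. Put $z=w-\bar w(U,S)$, measured in the norm defined by $J^{-1}$ at $\zeta^*$. Let $d=|\zeta-\zeta^*|$ and $\|U\|^2=\langle U,U\rangle$. Lemma 1 gives, for some $\vartheta<1$ and small $d$,

$$\begin{aligned}S'^{-1}&=S^{-1}+\Gamma+O(d),\\|z'|&\le\vartheta|z|+O(d|S|),\\U'&=U-\tfrac12A^{*-1}\mathcal H(U)S+O\{|S|(d|U|+|z|+|S|)\}.\end{aligned}\tag{4.11}$$

Since $d_t\to0$, we obtain in turn $tS_t\to\Gamma^{-1}$, $z_t=o(1/t)$ and

$$\|U_{t+1}\|\le[1-\{\kappa-o(1)\}/t]\,\|U_t\|+O(t^{-2}).$$

Hence $U_t=O(t^{-a})$ for every $0<a<\min(\kappa,1)$. Substituting this back in (4.11) gives $d_t=O(t^{-a})$, $tS_t=\Gamma^{-1}+O(t^{-a})$, $z_t=O(t^{-1-a})$ and

$$U_{t+1}=(I-\mathcal K/t)U_t+O(t^{-1-a}\|U_t\|+t^{-2}).\tag{4.12}$$

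Taylor's formula gives

$$f-f^*=\{{\rm tr}(\Gamma S)+\langle U,\mathcal KU\rangle\}\{1+o(1)\}+O(|z|^2).\tag{4.13}$$

*Part (a).* Take $a>\frac12$. Then (4.13) is asymptotic to $(q-r)/t$. Expanding one step of (2.5) gives

$$f-f'={\rm tr}(\Gamma S\Gamma S)\{1+o(1)\}+O(t^{-1-2a})\sim(q-r)/t^2.$$

Multiplying by $m/2$ proves (a).

*Part (b).* By (4.12), $v_t=t^\kappa U_t$ satisfies

$$v_{t+1}=\{I-(\mathcal K-\kappa I)/t\}v_t+O(t^{-1-a}\|v_t\|+t^{\kappa-2}).$$

The error coefficients are summable, so $v_t$ is bounded. Its component in the $\kappa$-eigenspace converges to some $v$, and its other components tend to 0. By (4.13), $t^{2\kappa}(f-f^*)\to\kappa\|v\|^2$.

For the open set, start counting iterations at a large index $t_0$. Let $e$ be a unit $\kappa$-eigenvector, and take starting values with

$$|S^{-1}-t_0\Gamma|<1,\qquad|z|<1/t_0,\qquad\|t_0^\kappa U-e\|<\tfrac12.$$

Fix $a<\kappa$ and a small $\eta>0$. For large $t_0$, (4.11) shows by induction that

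$$|S_t^{-1}/t-\Gamma|\le\eta,\qquad|z_t|\le1/t,\qquad\|U_t\|\le t^{-a}\qquad(t\ge t_0).$$

The sequence therefore converges to $\zeta^*$, and (4.12) holds with constants that are independent of $t_0$. The $\kappa$-component of $v_t$ changes in total by $O(t_0^{-a}+t_0^{\kappa-1})$, so $v\ne0$.

*Part (c).* Take $q=2$, with $N$ copies of the type 0 groups and one type 1 group. The argument of Section 4.1, with $r=1$, gives a non-degenerate minimum on the face at which $D_S\asymp N$. As in (4.3), $H=A/s$ there, and $f_{wU}=0$ by evenness. The point is thus a regular maximizer with $\kappa=1/(s^*D_S)$, which tends to 0 as $N\to\infty$. By the implicit function theorem, a regular maximizer persists under small changes of the responses, and $\kappa$ varies continuously. ∎

## 5. A concluding remark

The contrast between the two algorithms has a simple source. As $S\to0$, the standard augmentation carries information of order $S^{-1}$ about the range of $T$, whereas the information in the rescaled augmentation stays bounded. At a regular boundary maximum this produces the power laws of Theorem 4, which confirms the explanation that Meng and van Dyk (1998) proposed. On a ridge it can prevent convergence altogether.

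Theorems 1 and 2 have clear limits. The data are specially constructed, the starting values are close to the boundary, and the prescribed field is matched only to within an arbitrary tolerance. The maxima are local, and we have not shown that a ridge of global maxima can behave in the same way. Within these limits, the likelihood increases to a locally maximal value and successive estimates differ by amounts tending to 0. A stopping rule based on either increment would therefore report convergence, even when the estimates have no limit.

## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005) Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optimizn*, **16**, 531–547.

Benaïm, M. (1999) Dynamics of stochastic approximation algorithms. *Lect. Notes Math.*, **1709**, 1–68.

Boyles, R. A. (1983) On the convergence of the EM algorithm. *J. R. Statist. Soc.* B, **45**, 47–50.

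Chung, K. L. (1954) On a stochastic approximation method. *Ann. Math. Statist.*, **25**, 463–483.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977) Maximum likelihood from incomplete data via the EM algorithm (with discussion). *J. R. Statist. Soc.* B, **39**, 1–38.

Fenichel, N. (1971) Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.*, **21**, 193–226.

Hirsch, M. W., Pugh, C. C. and Shub, M. (1977) *Invariant Manifolds.* Berlin: Springer.

Katok, A. and Hasselblatt, B. (1995) *Introduction to the Modern Theory of Dynamical Systems.* Cambridge: Cambridge University Press.

Kerner, E. H. (1981) Universal formats for nonlinear ordinary differential systems. *J. Math. Phys.*, **22**, 1366–1371.

Kozlov, V. and Vakulenko, S. (2013) On chaos in Lotka–Volterra systems: an analytical approach. *Nonlinearity*, **26**, 2299–2314.

Laird, N. M. and Ware, J. H. (1982) Random-effects models for longitudinal data. *Biometrics*, **38**, 963–974.

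Liu, C., Rubin, D. B. and Wu, Y. N. (1998) Parameter expansion to accelerate EM: the PX-EM algorithm. *Biometrika*, **85**, 755–770.

Meng, X.-L. and van Dyk, D. (1998) Fast EM-type implementations for mixed effects models. *J. R. Statist. Soc.* B, **60**, 559–578.

Noll, D. (preprint) Convergence of the EM algorithm via proximal techniques. Université de Toulouse, Toulouse.

Rebjock, Q. and Boumal, N. (2023) Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Preprint arXiv:2303.00096.*

Tak, H., You, K., Ghosh, S. K., Su, B. and Kelly, J. (2020) Data transforming augmentation for heteroscedastic models. *J. Computnl Graph. Statist.*, **29**, 659–667.

Torres de Lizaur, F. (2022) Chaos in the incompressible Euler equation on manifolds of high dimension. *Invent. Math.*, **228**, 687–715.

Vaida, F. (2005) Parameter convergence for EM and MM algorithms. *Statist. Sin.*, **15**, 831–840.

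Wu, C. F. J. (1983) On the convergence properties of the EM algorithm. *Ann. Statist.*, **11**, 95–103.

Yu, F., Shen, L. and Song, G. (2024) Hyperparameter estimation for sparse Bayesian learning models. *Preprint arXiv:2401.02544.*

Zhou, H., Hu, L., Zhou, J. and Lange, K. (2019) MM algorithms for variance components models. *J. Computnl Graph. Statist.*, **28**, 350–361.
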